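# Node-Private Spanning Trees and Nearest Neighbor Graphs in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Epasto, Das and Fan (2026) showed that private minimum spanning trees are easier in Euclidean graphs than in general graphs, but their separation compares two privacy notions. Their algorithm hides the motion of one point by $\rho$. Their lower bound is for the stronger $\rho$-node privacy, which hides a change of $\rho$ in every weight at one vertex. We ask whether geometry still helps under the stronger notion, and determine by how much.

With multiplicative error $1+\eta$, the optimal additive error per edge of a Euclidean spanning tree is $\tilde\Theta(\frac\rho\varepsilon\min\{1/\eta,\sqrt n\})$. General metrics require $\Omega(\rho\sqrt n/\varepsilon)$, which up to logarithms was also the best known bound for Euclidean inputs. For large $n$, the optimal error is $\tilde\Theta(\frac{\rho}{\varepsilon\eta}\min\{\sqrt k,1/\eta\})$ for the $k$-nearest neighbor graph and $\tilde\Theta(\frac{\rho}{\varepsilon\eta^2})$ for all distances. The algorithms run in polynomial time, use no coordinates, and also apply to $\ell_1$ and cosine distances. They replace a vertex whose privacy budget is running out by two approximate copies assembled from other vertices.

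## 1 INTRODUCTION

Similarity graphs are usually analyzed through sparse summaries, such as a minimum spanning tree (MST), a nearest neighbor graph or a cluster hierarchy. When the vertices are people, these summaries should satisfy differential privacy (Dwork et al., 2006).

**Definition 1.** *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(w)\in S]\le e^\varepsilon\Pr[\mathcal A(w')\in S]+\delta$ for all neighboring inputs $w,w'$ and all events $S$.*

Zou et al. (2026) study two neighbor relations.

- Under *$\rho$-dist privacy* (Epasto et al., 2023), one point moves by at most $\rho$. Here they approximate the Euclidean MST within a factor $1+\eta$, with additive error $\tilde O(\rho/(\varepsilon\eta^2))$ per edge.
- Under *$\rho$-node privacy*, each weight at one vertex changes by at most $\rho$. Here they prove that general graphs require error $\Omega(\rho\sqrt n/\varepsilon)$ per edge.

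The notions are far apart even on Euclidean inputs. Moving a point from $z=\frac\rho2(1,\dots,1)\in\mathbb R^n$ to $-z$ changes its distance to each point of each coordinate axis by at most $\rho$, yet the point travels $\rho\sqrt n$. This factor $\sqrt n$ is the size of the whole separation. It is therefore natural to ask whether the improvement comes from the geometry or from the weaker privacy requirement. We show that geometry suffices.

### 1.1 Related Works

Sealfon (2016) introduced private MST release. Tight bounds are known when the weight vector changes in $\ell_1$ (Hladík and Tětek, 2024; Imola et al., 2026) or in $\ell_\infty$ (Pagh et al., 2025). Under $\rho$-node privacy, the best bound we know for complete graphs, Euclidean or not, is $\tilde O(\rho\sqrt n/\varepsilon)$ per edge (Pinot et al., 2018; Zou et al., 2026).

Noisy random projections (Kenthapadi et al., 2012; Zou et al., 2026) need a bound on how far a point moves. Cohen-Addad et al. (2024) and Razeghi and Rahimi (2026) release Gram matrices with bounds on the Frobenius error, which says little about the $n-1$ entries used by a tree. Hu et al. (2026) obtain optimal error for matchings under metric privacy. In a matching every vertex has degree one, whereas our difficulty comes from vertices of high degree.

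We use several known ideas.

- Paying only for positive answers, separately for each individual, is due to Kaplan et al. (2021) and Cohen and Lyu (2023). Lemma 8 is a weighted variant.
- Driving an online learner by private tests follows Hardt and Rothblum (2010) and Gupta et al. (2012). Our learners are the perceptron (Novikoff, 1962) and matrix multiplicative weights, used as in Hazan et al. (2012).
- Our copying step is similar in spirit to the everlasting predictors of Naor et al. (2023), which renew their training data from queries they have labeled.
- Our lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015).

### 1.2 Problem Setting

The input is a nonnegative weight $w_{uv}$ for every pair of distinct vertices in $[n]$. We put $w_{vv}=0$.

**Definition 2** ($\rho$-node privacy; Zou et al., 2026)**.** *Inputs $w,w'$ are neighboring if, for some vertex $v$, they differ by at most $\rho$ on each pair containing $v$ and agree on all other pairs.*

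Below, *private* means $(\varepsilon,\delta)$-DP for this relation on all inputs, where $0<\varepsilon\le1$ and $0<\delta\le1/2$.

Our algorithms are accurate when $w$ has *negative type*, that is, $w_{uv}=\|y_u-y_v\|_2^2$ for some vectors $y_v$. This covers cosine distance and $\ell_p$ distances for $1\le p\le2$, in any dimension (Lemma 19).

**Definition 3.** *We call the following outputs $(\eta,A)$-accurate.*

- *A spanning tree $\widetilde T$ with $w(\widetilde T)\le(1+\eta)w(T^*)+nA$, where $T^*$ is an MST.*
- *A $k$-NN graph in which each vertex $a$ lists $k$ others, and $w_{ah}\le(1+\eta)w_{ah'}+A$ whenever $a$ lists $h$ but not $h'\ne a$.*
- *A synthetic graph $\tilde w$ with $|\tilde w_e-w_e|\le\eta w_e+A$ for every pair $e$.*

We assume that $0\le\eta\le1$ and that $n$ exceeds an absolute constant. The notation $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$. "With high probability" means with probability at least $1-1/n$.

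### 1.3 Our Results

Our first result gives the trade-off for spanning trees.

**Theorem 4** (Informal version of Theorems 12 and 13)**.** *For every sufficiently small $\eta\ge0$, the least $A$ for which a private algorithm finds an $(\eta,A)$-accurate spanning tree of every Euclidean graph is*
$$\tilde\Theta\Big(\frac\rho\varepsilon\min\Big\{\frac1\eta,\sqrt n\Big\}\Big).$$

The triangle inequality alone gives no such improvement.

**Theorem 5** (Informal version of Theorem 21)**.** *For general metrics, $A=\Omega(\rho\sqrt n/\varepsilon)$ is necessary even when $\eta$ is a small constant.*

Together these separate Euclidean graphs from general metrics under one privacy notion and one kind of guarantee. The same methods determine the cost of releasing denser graphs.

**Theorem 6** (Informal version of Theorems 14 and 18)**.** *For Euclidean inputs with small $\eta$ and $n\ge\max\{2k,\eta^{-8}\}$, the optimal additive errors for $k$-NN graphs and synthetic graphs are, respectively,*
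$$\tilde\Theta\Big(\frac{\rho}{\varepsilon\eta}\min\Big\{\sqrt k,\frac1\eta\Big\}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\frac{\rho}{\varepsilon\eta^2}\Big).$$

Thus the $\rho/\eta^2$ distance guarantee of Zou et al. can be met under node privacy, where it is optimal. A spanning tree costs a factor $1/\eta$ less.

Our upper bounds also hold under $\rho$-dist privacy, but we do not claim that they are optimal there. We have not optimized logarithmic factors. The output tree may be restricted to a public edge set, but the algorithm reads the weights of all pairs. Appendix B shows that the weights on that edge set alone do not suffice.

## 2 PRIVATE MST UNDER NODE PRIVACY

We begin with two simple approaches and then combine them with the copying procedure.

### 2.1 Warm up I: Perturbing the weights

The weight vector has $\ell_2$-sensitivity at most $\rho\sqrt n$. The Gaussian mechanism with budget $(\varepsilon/2,\delta/2)$ therefore releases $\hat w$ such that, with probability $1-1/(2n)$,
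$$\max_e|\hat w_e-w_e|\le A_0=O\Big(\frac\rho\varepsilon\sqrt{n\log n\log(1/\delta)}\Big).\tag{1}$$
This solves all three problems with $A=2A_0$, so we assume $\eta\ge n^{-1/2}$ in the remaining upper bounds.

All our algorithms start by releasing $\hat w$. Call a pair $e$ *long* if $\hat w_e>3A_0/\eta$, and *short* otherwise. Long pairs are already known well enough. We handle short pairs through a kernel. For an integer $1\le B\le n^2$ chosen later and a large constant $C$, set
$$\kappa=\frac1{\ln n},\qquad\zeta=\frac{\kappa\eta}{40},\qquad\mu=\frac{\varepsilon}{8\ln(4/\delta)},\qquad D=\frac{C\rho\sqrt B\,\ln^6n}{\mu\eta^2}.\tag{2}$$
Define $\varphi(z)=(1+z/D)^{-\kappa}$ for $z>-D$, and let $K_{uv}=\varphi(w_{uv})$.

**Lemma 7.** *The matrix $K$ has unit diagonal, and is positive semidefinite (PSD) if $w$ has negative type. Passing to a neighboring input changes only one row and column, by at most $s=\kappa\rho/D$ per entry. If (1) holds, then:*

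*(a) For long $f$, we have $|\hat w_f-w_f|\le\eta w_f$, and $\hat w_e\le\hat w_f$ implies $w_e\le(1+\eta)w_f$.*

*(b) For short $f$, we have $K_f>1/3$. Moreover, $\varphi(z)\ge K_f-3\zeta$ implies $z\le w_f+\eta(w_f+D)$, and $\varphi(z)\le K_f+3\zeta$ implies $z\ge w_f-\eta(w_f+D)$.*

This and all other deferred proofs appear in Appendix C.

### 2.2 Warm up II: Paying only for positive answers

A *coin with logit $x$* lands heads with probability $e^x/(1+e^x)$.

**Lemma 8.** *Suppose an algorithm accesses $w$ only through a bounded number of coins, with logits $x_t(w)$, where each function $x_t$ is determined by earlier outcomes. Suppose that for all neighboring $w,w'$ and every sequence of outcomes,*
$$\sum_{t:\ \mathrm{heads}}\big(x_t(w)-x_t(w')\big)^2\le\mu^2.$$
*Then the sequence of outcomes is $(\varepsilon/2,\delta/2)$-DP.*

Put $J=\lceil\log_2(nB)\rceil$ and $\alpha=\zeta/(3J)$, and let $R=\Theta(\log n)$ be a large enough integer. The procedure $\mathrm{Test}(z)$ tosses up to $R$ coins with logit $Rz/\alpha$. It stops and answers Yes at the first heads, and answers No if there is none.

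A test is *correct* if it answers Yes with $z\ge-\alpha$ or No with $z\le0$. It is incorrect with probability at most $\max\{Re^{-R},2^{-R}\}$. We make polynomially many tests, so all are correct with probability $1-1/(2n)$.

A vertex $a$ could now search for its nearest neighbor by running $\mathrm{Test}(K_{ah}-t)$ for all $h$ and decreasing $t$, until the first Yes. That answer is charged to both $a$ and $h$. The difficulty is that in high dimension a single *hub* $h$ can be the nearest neighbor of every other vertex. It is then charged $n-1$ times, and the error is again of order $\sqrt n$.

### 2.3 Improved utility via copies of hubs

Write $\mathbf 1_a$ for a standard basis vector and $\|c\|_K^2=c^\top Kc$. A *copy* of $h$ is a public vector $c\in\mathbb R^n$ for which we use $(Kc)_a$ in place of $K_{ah}$. The first copy is $\mathbf 1_h$.

Before a copy is used up, it trains two successors by the perceptron algorithm. A successor is a combination of $O(\alpha^{-2})$ vertices with steps of size $\alpha$. Since privacy charges are quadratic, those vertices can afford $\Theta(\alpha^{-2})$ positive answers. This is enough both to answer queries and to train the next two successors. Doubling keeps the number of generations logarithmic, which limits the accumulated error.

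A *session* starts with disjoint public groups of vertices, each holding $B$ tokens. A vertex is *active* while it belongs to a group that has a token. Let $H=\lceil3/\alpha^2\rceil\le4/\alpha^2$.

> **Algorithm 1: Copy**
>
> **Input:** A copy $c$ of depth $j$. **Output:** A copy $c'$ of depth $j+1$.
>
> Set $c'\leftarrow0$. Repeat at most $H$ times:
>
> 1. Run $\mathrm{Test}\big(2J\alpha(\|c'\|_K^2-1-\frac{j+1}J)\big)$. On Yes, set $c'\leftarrow(1-\alpha)c'$ and start the next iteration.
> 2. For each active $a$ and $\sigma\in\{\pm1\}$, run $\mathrm{Test}\big(\sigma(K(c-c'))_a-2\alpha\big)$. At the first Yes, set $c'\leftarrow c'+\alpha\sigma\mathbf 1_a$, take a token from the group of $a$, and start the next iteration.
> 3. If all these tests answered No, leave the loop.
>
> Return $c'$.

> **Algorithm 2: A comparison session**
>
> Give each vertex $h$ a first-in-first-out queue containing the copy $\mathbf 1_h$, of depth $0$.
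>
> On a query $(a,h,\sigma,t)$ with $a$ active, $\sigma\in\{\pm1\}$ and $t\in\mathbb R$:
>
> 1. Let $c$ be the first copy in the queue of $h$. Answer with $\mathrm{Test}\big(\sigma((Kc)_a-t)\big)$.
> 2. On Yes, take a token from the group of $a$.
> 3. If $c$ has now answered $2H$ queries with Yes, remove it, run Algorithm 1 on it twice, and append the two results to the queue.

The first step of Algorithm 1 keeps the norms of the copies from growing geometrically with their depth.

**Lemma 9.** *A session spends at most twice as many tokens as there are queries answered Yes. If $K$ is PSD and all tests are correct, then on each query Yes implies $\sigma(K_{ah}-t)\ge-\zeta$, and No implies $\sigma(K_{ah}-t)\le\zeta$.*

**Lemma 10.** *If $C$ is large enough, then releasing $\hat w$ and running up to $2\log_2^2n$ adaptively chosen sessions, each with a bounded number of queries, is private.*

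A query takes no token from its target $h$, so a hub remains available however often it is chosen.

### 2.4 From comparisons to trees

**Lemma 11.** *Let $B=4k$. Suppose each of several disjoint public groups has a public set of at least $k$ candidate pairs $(a,h)$, with $a$ in the group and $h$ outside it. In at most $1+\log_2n$ sessions, we can select $k$ candidates per group with the following guarantee. If $w$ has negative type, (1) holds and all tests are correct, then*
$$w_e\le(1+\eta)w_f+\eta D$$
*for every selected $e$ and every unselected candidate $f$ of the same group.*

We use this lemma with $k=1$ in each round of Borůvka's algorithm.

**Theorem 12.** *For every public connected edge set $E$, there is a private polynomial-time algorithm that outputs a spanning tree $\widetilde T\subseteq E$ with the following guarantee. If $w$ has negative type, then with high probability*
$$w(\widetilde T)\le(1+\eta)w(T^*)+\tilde O\Big(\frac{n\rho}\varepsilon\min\Big\{\frac1\eta,\sqrt n\Big\}\Big),$$
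*where $T^*$ is an MST of $E$.*

## 3 LOWER BOUNDS FOR EUCLIDEAN GRAPHS

In this section $\delta\le\varepsilon^2/n$, and $\eta_0>0$ is a small absolute constant.

**Theorem 13.** *Let $0\le\eta\le\eta_0$. If a private algorithm outputs an $(\eta,A)$-accurate spanning tree with probability at least $0.9$ on every Euclidean input, then $A=\Omega(\frac\rho\varepsilon\min\{1/\eta,\sqrt n\})$.*

**Theorem 14.** *Let $0<\eta\le\eta_0$, $n\ge\eta^{-8}$ and $1\le k\le n/2$. If a private algorithm outputs an $(\eta,A)$-accurate $k$-NN graph with probability at least $0.9$ on every Euclidean input, then $A=\Omega(\frac{\rho}{\varepsilon\eta}\min\{\sqrt k,1/\eta\})$. For synthetic graphs, $A=\Omega(\frac\rho{\varepsilon\eta^2})$.*

We describe the hard graphs here and complete the proofs in Appendix C. Secrets are stored in the distances between hubs and leaves. To keep the graph Euclidean, we also store them, on a smaller scale, in the distances between leaves. The first record is hard to read because each hub holds many secrets. The second is hard to read because it is faint.

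Let $F$ be the edge set of a bipartite graph on a subset of $[n]$. Its *hubs* have degree $q$, its *leaves* have even degree $d$, and any two leaves share at most two hubs. For each $e\in F$, independently draw $\theta_e$ uniformly from $[-1,1]$, and draw $\xi_e,\xi'_e$ from the density $\cos^2(\pi z/2)$ on $[-1,1]$. With $C_0=1200$, put
$$\tau=\frac{C_0\varepsilon}{\sqrt q},\qquad\tau'=\frac{C_0\varepsilon}{\sqrt d},\qquad x=\theta+\tau\xi,\qquad y=\theta+\tau'\xi'.$$
An input $w=w(x,y)$ is *admissible* if changing $\xi$ on the edges of one hub, or $\xi'$ on the edges of one leaf, always gives a neighboring input.

Fix a pairing of the edges at each leaf. For $o\in\{\pm1\}^F$, define
$$\mathrm{Reg}(o)=\frac1{|F|}\Big(\sum_{\text{pairs }\{e,f\}}|\theta_e-\theta_f|-\sum_{e\in F}\theta_eo_e\Big).$$

**Lemma 15.** *If a private algorithm computes $o$ from an admissible input, then $\Pr[\mathrm{Reg}(o)>0.05]>0.13$.*

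Now let $\beta$ be at most a small absolute constant, with $d\beta^2\le1$ and $d/\beta^2\le q\le4d/\beta^2$. In particular, $\tau\le10^{-3}$ and $q\ge10^4$. Define leaf-by-hub matrices supported on $F$ by
$$X_e=\beta(3+x_e),\qquad Y_e=\beta(3+y_e).$$
Let $N$ be the symmetric $n\times n$ matrix with $N_e=X_e$ for $e\in F$, with $N_{ab}=(YY^\top)_{ab}$ for distinct leaves $a,b$, and with all other entries zero. For a large absolute constant $\Lambda$ and $C_1=C_0+4$, set
$$\gamma=\frac{\rho\sqrt d}{4C_0C_1\varepsilon\beta},\qquad L=\frac{\Lambda\gamma}\beta,\qquad w_{uv}=L\sqrt{1-N_{uv}/\Lambda}\quad(u\ne v).\tag{3}$$

**Lemma 16.** *The input (3) is admissible and satisfies:*

- *(P1) If $e,f\in F$ and $x_e\ge x_f$, then $w_f-w_e\ge\frac\gamma3(x_e-x_f)$.*
- *(P2) Edges of $F$ have weights in $[L-5\gamma,L]$. Every pair outside $F$ is heavier than every edge of $F$ by at least $\gamma/6$.*
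- *(P3) Pairs outside $F$, other than pairs of leaves, have weight $L$.*

*If $F$ is a disjoint union of copies of $K_{2,q}$, then $w$ is always realized by points on a sphere of radius $L/\sqrt2$. If $F$ has at most $2q^2$ vertices, the same holds with probability at least $0.99$.*

## 4 APPLICATIONS TO CLUSTERING AND GRAPH RELEASE

The components formed by Borůvka's algorithm are the levels of affinity clustering (Bateni et al., 2017). The algorithm of Theorem 12 releases this whole hierarchy, and every merge uses a nearly cheapest outgoing edge.

The cost of a clustering is the total weight of minimum Steiner trees of its clusters. The first-round guarantee of Zou et al. (2026) extends to node privacy as follows.

**Corollary 17.** *Let $w$ have negative type and let $E$ be complete. Let $\mathcal C^*$ be a cheapest clustering without singletons. With high probability, the first round produces a clustering $\mathcal C$ without singletons such that*
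$$\mathrm{cost}(\mathcal C)\le2(1+\eta)\,\mathrm{cost}(\mathcal C^*)+\tilde O\Big(\frac{(n-|\mathcal C|)\rho}{\varepsilon\eta}\Big).$$

The additive error $\eta D$ grows as $\sqrt B$. It turns out that $\tilde O(\eta^{-2})$ tokens per vertex suffice to learn the entire graph.

**Theorem 18.** *There are private polynomial-time algorithms that, on inputs of negative type, output the following with high probability:*

*(a) an $(\eta,A)$-accurate synthetic graph with $A=\tilde O(\frac\rho{\varepsilon\eta^2})$;*

*(b) an $(\eta,A)$-accurate $k$-NN graph with $A=\tilde O(\frac\rho{\varepsilon\eta}\min\{\sqrt k,1/\eta\})$.*

## A Preliminaries

We use the Gaussian mechanism, post-processing and basic adaptive composition. We also use the Golden–Thompson inequality, $\operatorname{tr}\exp(S+Z)\le\operatorname{tr}(\exp S\exp Z)$ for symmetric $S,Z$, and the following two results.

**Lemma 19** (Schoenberg, 1938)**.** *For $1\le p\le2$, $\ell_p$ distances have negative type. If $w$ has negative type, then $(\exp(-tw_{uv}))_{u,v}$ is PSD for every $t\ge0$.*

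**Lemma 20** (Bandeira and van Handel, 2016)**.** *Let $Z$ be an $m_1\times m_2$ matrix with independent, symmetrically distributed entries in $[-b,b]$. Suppose each row and column has at most $q$ entries that are not identically zero. Then its operator norm satisfies $\mathbb E\|Z\|=O\big(b\sqrt q+b\sqrt{\log(m_1+m_2)}\big)$.*

## B Hardness for General Metrics

Zou et al. (2026) prove a purely additive lower bound for general graphs. Our comparison needs a version for metrics that allows multiplicative error.

**Theorem 21.** *Let $\delta\le\varepsilon^2/n$ and $\eta\le1/20000$. If a private algorithm outputs an $(\eta,A)$-accurate spanning tree with probability at least $0.9$ on every metric, then $A=\Omega(\rho\sqrt n/\varepsilon)$.*

*Proof.* In the notation of Section 3, take $F=K_{2,n-2}$, so that $d=2$ and $q=n-2$. Put $\gamma=\rho/(2\tau)=\Theta(\rho\sqrt n/\varepsilon)$ and $L=10\gamma$. Give $e\in F$ weight $\gamma(7-x_e)$, and give all other pairs weight $L$.

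All weights lie in $[5\gamma,10\gamma]$, so they form a metric. The input is admissible and satisfies (P1)–(P3). If $A\le\gamma/2000$, then $\eta L+A\le\gamma/1000$, contradicting Lemma 22 below. ∎

Let $E$ consist of $F$ and the edge between the two hubs. The weights on $E$ are realized in the plane, and $E$ contains the comparison tree $T_0$ of Lemma 22. Hence the same bound holds for points in the plane if a node-private algorithm receives only the weights on $E$.

## C Missing Proofs

### C.1 Proof of Lemma 7

The identity
$$\varphi(z)=\frac1{\Gamma(\kappa)}\int_0^\infty t^{\kappa-1}\exp(-t-tz/D)\,dt$$
and Lemma 19 show that $K$ is PSD for inputs of negative type. Also $\varphi(0)=1$, and $|\varphi'|\le\kappa/D$ on $[0,\infty)$, which gives the sensitivity.

A long pair has $w_f\ge2A_0/\eta$, so (a) follows from (1).

A short pair has $w_f\le4A_0/\eta\le(n-1)D$, so $K_f\ge n^{-\kappa}>1/3$. If $\varphi(z)\ge K_f-3\zeta$, then $\varphi(z)/K_f\ge1-9\zeta\ge\exp(-18\zeta)$. Therefore
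$$\frac{D+z}{D+w_f}\le\exp(18\zeta/\kappa)\le\exp(\eta/2)\le1+\eta.$$
Similarly, $\varphi(z)\le K_f+3\zeta$ makes this ratio at least $\exp(-9\zeta/\kappa)\ge1-\eta$. ∎

### C.2 Proof of Lemma 8

Let $\lambda=1/(4\mu)\ge1$. Condition on the outcomes before coin $t$, and put $\Delta=x_t(w)-x_t(w')$ and $r_t=\lambda\Delta$. Since this coin can land heads, the hypothesis gives $|r_t|\le1/4$.

Let $I_t$ indicate heads, and let $p$ be its probability under $w$. The privacy loss of the coin is
$$\ell_t=I_t\Delta+\ln\big(1+p(e^{-\Delta}-1)\big).$$
Using $1+z\le e^z$ twice,
$$\mathbb E\exp(\lambda\ell_t-3r_t^2I_t)\le\exp\Big(p\big[\lambda(e^{-\Delta}-1)+e^{r_t-3r_t^2}-1\big]\Big)\le1.$$
The last step uses $\lambda(e^{-\Delta}-1)\le-r_t+r_t^2$ and $e^{r_t-3r_t^2}\le1+r_t-r_t^2$. The latter follows from $\ln(1+z)\ge z-z^2$ at $z=r_t-r_t^2$.

Iterate this bound over the coins. Since $\sum_t3r_t^2I_t\le3/16$, we obtain $\mathbb E\exp(\lambda\sum_t\ell_t)\le e^{3/16}$. By Markov's inequality, the total loss exceeds $\varepsilon/2$ with probability at most $e^{3/16}\delta/4\le\delta/2$. ∎

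### C.3 Proof of Lemma 9

Two runs of Algorithm 1 spend at most $2H$ tokens, and they follow $2H$ positive answers by the copy being replaced. This proves the first claim.

A queue is processed in order of depth. It therefore contains a copy of depth $j+1$ only after $2^j$ removals, which require at least $2^{j+1}$ tokens. There are at most $nB$ tokens, so all depths are at most $J$.

We prove by induction that a copy $c$ of $h$ of depth $j$ satisfies
$$\|c\|_K^2\le1+j/J,\qquad|(Kc)_a-K_{ah}|\le2j\alpha\quad\text{for all active }a.\tag{4}$$
This holds for $\mathbf 1_h$. Once true it remains true, because the active set only shrinks.

Run Algorithm 1 on such a copy, and put $r=1+j/J\le2$. The potential $\|c-c'\|_K^2$ is nonnegative and starts at no more than $2$. We claim that each update lowers it by at least $\alpha^2$.

A Yes in step 2 gives $\sigma(K(c-c'))_a\ge\alpha$. The potential changes by
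$$-2\alpha\sigma(K(c-c'))_a+\alpha^2K_{aa}\le-\alpha^2.$$

A Yes in step 1 gives $\|c'\|_K^2\ge r+1/(2J)\ge r+4\alpha$. Since $2c'^\top K(c'-c)\ge\|c'\|_K^2-\|c\|_K^2$, the potential changes by at most
$$-\alpha\big((1-\alpha)\|c'\|_K^2-r\big)\le-\alpha^2(4-r-4\alpha)\le-\alpha^2.$$

Thus there are at most $2/\alpha^2<H$ updates, and the loop ends in step 3. The final negative tests give $\|c'\|_K^2\le1+(j+1)/J$ and $|(K(c-c'))_a|\le2\alpha$ for all active $a$. This proves (4) for $c'$.

A query therefore incurs error at most $2J\alpha+\alpha\le\zeta$. ∎

### C.4 Proof of Lemma 10

Fix $\hat w$, two inputs that are neighboring at $v$, and any sequence of outcomes. These outcomes determine all copies and token counts. We assume neither that the tests are correct nor that the kernels are PSD.

The difference $\Delta$ of the two kernels has zero diagonal. For every vector $c$ and every $a\ne v$,
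$$|(\Delta c)_v|\le s\|c\|_1,\qquad|(\Delta c)_a|\le s|c_v|,\qquad|c^\top\Delta c|\le2s|c_v|\,\|c\|_1.$$
Every copy, including one under construction, has $\|c\|_1\le4/\alpha$. We sum the squared changes in the arguments of the positive tests of one session.

*Tests at $a=v$.* Each positive test of this kind takes a token from the group of $v$, so there are at most $B$ of them. Each argument changes by at most $8s/\alpha$. They contribute at most $64Bs^2/\alpha^2$.

*All other tests.* The argument changes by at most $s|c_v|$ for a query, by $s(|c_v|+|c'_v|)$ in step 2 of Algorithm 1, and by $16Js|c'_v|$ in step 1. In each case the squared change is at most $256J^2s^2$ times the sum of $c_v^2$ over the copies involved.

A copy takes part in at most $5H$ positive tests: $H$ while it is built, $2H$ while it answers queries, and $2H$ while it trains its successors.

Let $m_c$ count the updates at $a=v$ made in building $c$. Then $|c_v|\le\alpha m_c$ at every stage, $m_c\le H$, and $\sum_cm_c\le B$. The only initial copy with $c_v\ne0$ is $\mathbf 1_v$. Taking the maximum over the stages of each copy,
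$$\sum_c\max c_v^2\le1+\alpha^2\sum_cm_c^2\le1+\alpha^2HB\le5B.$$
These tests therefore contribute at most $256J^2s^2\cdot5H\cdot5B=O(J^2Bs^2/\alpha^2)$.

A positive test contains exactly one heads, and a negative test contains none. So one session contributes
$$O\Big(\frac{R^2J^2Bs^2}{\alpha^4}\Big)=O\Big(\frac{Bs^2\log^8n}{\zeta^4}\Big)=O\Big(\frac{\mu^2}{C^2\log^2n}\Big)$$
to the sum in Lemma 8, by (2). For large $C$, the total over all sessions is at most $\mu^2$. Apply Lemma 8 and compose with the release of $\hat w$. ∎

### C.5 Proof of Lemma 11

A group with at most $k$ short candidates selects the $k$ candidates with smallest $\hat w$. Lemma 7(a) gives the guarantee. Every other group selects among its short candidates, and Lemma 7(a) again covers comparisons with long ones.

Start a session with the $m$ unfinished groups. Go through the nonnegative thresholds $t=1,1-\zeta,1-2\zeta,\dots$. At each threshold, each group queries $(a,h,+1,t)$ for its unselected short candidates and selects those answered Yes. A group stops as soon as it has $k$ selections or no tokens.

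Every short pair is answered Yes at the last threshold, since its kernel value exceeds $1/3>2\zeta$. Hence every group that keeps a token finishes. By Lemma 9 at most $2km$ tokens are spent, so at most $m/2$ groups run out. Unfinished groups discard their selections and enter a new session. This takes at most $1+\log_2n$ sessions. If incorrect tests leave a group unfinished after that, it selects arbitrarily.

Suppose a finished group selected $e$ at threshold $t$ and did not select a short candidate $f$. Then $K_e\ge t-\zeta$. Either $t=1$, or $f$ was answered No at threshold $t+\zeta$. In both cases $K_f\le t+2\zeta$. Thus $K_e\ge K_f-3\zeta$, and Lemma 7(b) applies. ∎

### C.6 Proofs of Theorem 12 and Corollary 17

The $\sqrt n$ bound follows by running Borůvka's algorithm on $\hat w$. For the other bound take $B=4$, so that $\eta D=\tilde O(\rho/(\varepsilon\eta))$.

In each round, apply Lemma 11 with $k=1$. The groups are the current components, and the candidates are their outgoing edges in $E$. Regard each selected edge as an arc out of the component that selected it. Delete one arc from each directed cycle, and add the remaining arcs, which form a rooted forest on the components. The number of components at least halves. Hence there are at most $\log_2n$ rounds, and Lemma 10 gives privacy.

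For accuracy, order the edges of a round so that the arc of a component precedes the arcs of its children. When the arc $e$ of a component is added, no previously added edge leaves that component.

Maintain a spanning tree, initially $T^*$, that contains all added edges and otherwise consists of edges of $T^*$. If it already contains $e$, match $e$ with itself. Otherwise $e$ closes a cycle containing a second edge $f$ that leaves the component. This edge has not been added, so $f\in T^*$. Replace $f$ by $e$ and match the two.

This gives a bijection from $\widetilde T$ to $T^*$ with $w_e\le(1+\eta)w_f+\eta D$ for every matched pair. Summing proves Theorem 12.

For Corollary 17, let $\nu_a=\min_{h\ne a}w_{ah}$. The first round adds $n-|\mathcal C|$ edges, selected by distinct vertices. Therefore
$$\mathrm{cost}(\mathcal C)\le(1+\eta)\sum_a\nu_a+(n-|\mathcal C|)\cdot\tilde O\big(\rho/(\varepsilon\eta)\big).$$
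In $\mathcal C^*$, every vertex $a$ meets an edge of its cluster's tree, of weight at least $\nu_a$. Each edge of each tree is counted at most twice, so $\sum_a\nu_a\le2\,\mathrm{cost}(\mathcal C^*)$. ∎

### C.7 Proof of Lemma 15

The density of $\xi_e$, extended by zero, is continuously differentiable. Its negative logarithmic derivative $g(z)=\pi\tan(\pi z/2)$ satisfies $\mathbb Eg(\xi_e)=0$ and $\mathbb Eg(\xi_e)^2=\pi^2$.

The input depends on $\theta$ only through $(x,y)$. Differentiating the conditional density of $(x,y)$ gives
$$\frac\partial{\partial\theta_e}\mathbb E[o_e\mid\theta]=\mathbb E\Big[o_e\Big(\frac{g(\xi_e)}\tau+\frac{g(\xi'_e)}{\tau'}\Big)\Bigm|\theta\Big].$$
Integrating by parts in $\theta_e$,
$$\mathbb E[\theta_eo_e]=\frac12\,\mathbb E\Big[(1-\theta_e^2)\,o_e\Big(\frac{g(\xi_e)}\tau+\frac{g(\xi'_e)}{\tau'}\Big)\Big].\tag{5}$$

Fix $\theta$ and a hub $h$, and let $Z=\sum_{e\ni h}(1-\theta_e^2)o_eg(\xi_e)$. Let $P$ be the joint law of $(\xi_e)_{e\ni h}$ and $o$, and let $Q$ be the product of these two marginals. Admissibility and privacy give $P\le e^\varepsilon Q+\delta$ and $Q\le e^\varepsilon P+\delta$ on all events.

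The measure $(P-e^\varepsilon Q)_+$ has mass at most $\delta$ and is dominated by $P$. By Cauchy–Schwarz, every $\psi\ge0$ therefore satisfies
$$\mathbb E_P\psi\le e^\varepsilon\,\mathbb E_Q\psi+\sqrt{\delta\,\mathbb E_P\psi^2}.$$
The same holds with $P$ and $Q$ exchanged.

We have $\mathbb E_QZ=0$, $\mathbb E_QZ^2\le\pi^2q$ and $\mathbb E_PZ^2\le\pi^2q^2$. Apply the first inequality to $Z_+$ and the exchanged one to $Z_-$. Since $\delta\le\varepsilon^2/q$,
$$\mathbb E_PZ\le\pi\sqrt q\,\sinh\varepsilon+2\pi q\sqrt\delta\le12\varepsilon\sqrt q.$$

The same argument at a leaf, with $\xi'$ in place of $\xi$, gives $12\varepsilon\sqrt d$. Summing (5) over the $|F|/q$ hubs and $|F|/d$ leaves,
$$\frac1{|F|}\sum_e\mathbb E[\theta_eo_e]\le\frac{6\varepsilon}{\tau\sqrt q}+\frac{6\varepsilon}{\tau'\sqrt d}=0.01.$$
Since $\mathbb E|\theta_e-\theta_f|=2/3$, we get $\mathbb E\,\mathrm{Reg}(o)\ge1/3-0.01>0.32$. The claim follows because $\mathrm{Reg}(o)\le2$ always. ∎

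### C.8 Proof of Lemma 16

For $e\in F$ we have $X_e\in[\beta,5\beta]$ and $|Y_e|\le C_1\beta$. For distinct leaves, $|N_{ab}|\le2C_1^2\beta^2\le\beta/2$. On $[-5\beta,5\beta]$, the function $z\mapsto L\sqrt{1-z/\Lambda}$ decreases at a rate between $L/(3\Lambda)$ and $L/\Lambda$. As $\gamma=\beta L/\Lambda$, this gives (P1)–(P3).

Changing $\xi$ at a hub affects only that hub's row and column of $N$. Each entry changes by at most $2\beta\tau\le2C_0\varepsilon\beta^2/\sqrt d$.

Changing $\xi'$ at a leaf affects only that leaf's row and column. Two leaves share at most two hubs, so each entry changes by at most
$$2\cdot2\beta\tau'\cdot C_1\beta=4C_0C_1\varepsilon\beta^2/\sqrt d.$$
After multiplication by $L/\Lambda$, both bounds are at most $\rho$. Hence the input is admissible.

On the leaves and hubs, $N$ is obtained from the PSD matrix
$$\begin{pmatrix}YY^\top&Y\\Y^\top&I\end{pmatrix}$$
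by deleting the diagonal and replacing $Y$ by $X$ in the off-diagonal blocks. The deleted entries are at most $C_1^2$, because $d\beta^2\le1$. Therefore
$$N\succeq-\big(C_1^2+\|X-Y\|\big)I.$$

The entries of $X-Y$ are independent, symmetrically distributed and bounded by $b=2C_0\beta/\sqrt d$. Note that $b\sqrt q\le4C_0$.

- For disjoint copies of $K_{2,q}$, each block has Frobenius norm at most $b\sqrt{2q}$. So $\|X-Y\|=O(1)$ always.
- If $F$ has at most $2q^2$ vertices, Lemma 20 and Markov's inequality give $\|X-Y\|=O(1)$ with probability at least $0.99$.

For a large enough constant $\Lambda$, the matrix $I+N/\Lambda$ is then a Gram matrix of unit vectors. Scaling these vectors by $L/\sqrt2$ realizes (3). ∎

### C.9 Proof of Theorem 13

**Lemma 22.** *Let $F$ be a disjoint union of copies of $K_{2,q}$ with $m\ge n/4$ leaves, where $q\ge10^4$ and $\tau\le10^{-3}$. Let $w$ be admissible and satisfy (P1)–(P3). If $\eta L+A\le\gamma/1000$, then a private algorithm outputs an $(\eta,A)$-accurate tree on $w$ with probability less than $0.9$.*

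*Proof.* Root the output $\widetilde T$ at a fixed hub. At each leaf, mark the edge to its parent if that edge belongs to $F$, and otherwise mark the leaf's first edge in $F$. Let $o_e=1$ on marked edges and $o_e=-1$ on the rest of $F$. By (P2), a leaf's parent edge weighs at least as much as its marked edge.

Let $T_0$ join each leaf to its nearer hub and every other vertex to the root. Then $w(T_0)\le nL$. Compare parent edges in $\widetilde T$ and $T_0$. By (P1), a leaf with edges $e,f$ contributes at least
$$\frac\gamma3\Big(\frac{|\theta_e-\theta_f|-\theta_eo_e-\theta_fo_f}2-2\tau\Big)$$
to the difference. A hub contributes at least $-5\gamma$, and any other vertex contributes zero. Since $|F|=2m$ and there are $2m/q$ hubs,
$$w(\widetilde T)-w(T_0)\ge\frac{\gamma m}3\big(\mathrm{Reg}(o)-2\tau\big)-\frac{10\gamma m}q.$$
If $\widetilde T$ is accurate, the left side is at most $n(\eta L+A)\le4m\gamma/1000$. Then $\mathrm{Reg}(o)\le0.012+2\tau+30/q<0.05$. By Lemma 15, this has probability less than $0.87$. ∎

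For Theorem 13, take $d=2$, $\beta=\max\{2000\Lambda\eta,\,2/\sqrt n\}$ and $q=\lceil2/\beta^2\rceil$. Let $F$ consist of $\lfloor n/(q+2)\rfloor$ copies of $K_{2,q}$, so that it has at least $n/4$ leaves. The input (3) is always Euclidean, and $\eta L\le\gamma/2000$. Lemma 22 forces
$$A>\frac\gamma{2000}=\Omega\Big(\frac\rho\varepsilon\min\Big\{\frac1\eta,\sqrt n\Big\}\Big).\qquad∎$$

### C.10 Proof of Theorem 14

Take $\beta=2000\Lambda\eta$, $k_0=\min\{k,\lfloor1/(2\beta^2)\rfloor\}$ and $d=2k_0$. Choose a prime $q\in[d/\beta^2,4d/\beta^2]$.

The leaves are the $q^2$ nonvertical lines of $\mathbb F_q^2$. The hubs are the points whose first coordinate lies in a fixed set of size $d$, and $F$ is the incidence relation. The degrees are as required, and two leaves share at most one hub. This uses at most $2q^2\le32\beta^{-8}\le n/2$ vertices.

Take the input (3) and move $k-k_0$ unused vertices to the center of the sphere. That is, give them weight $0$ to each other and $L/\sqrt2$ to all other vertices. The input is still admissible, and it is Euclidean with probability at least $0.99$.

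Suppose $A\le\gamma/2000$, so that $\eta L+A\le\gamma/1000$. With probability at least $0.89$ the output is accurate; consider this event. For a leaf, the center vertices are nearest, its own $2k_0$ hubs come next, and all others come last. The gaps between these classes exceed $\gamma/1000$. So the leaf lists all the center vertices and exactly $k_0$ of its own hubs.

Set $o_e=1$ if the leaf of $e$ lists its hub, and $o_e=-1$ otherwise. If $e$ is listed and $f$ is not, at the same leaf, then (P1) gives $x_f-x_e\le0.003$. Hence $\theta_f-\theta_e\le0.005$.

At most $k_0$ such exchanges turn the listed set into the set containing the larger $\theta$ of each pair. Each exchange increases $\sum_e\theta_eo_e$ by at most $0.01$. Therefore $\mathrm{Reg}(o)\le0.005$ with probability at least $0.89$, contradicting Lemma 15. We conclude that
$$A>\frac\gamma{2000}=\Omega\Big(\frac\rho{\varepsilon\eta}\min\Big\{\sqrt k,\frac1\eta\Big\}\Big).$$

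Finally, for $\eta\le1/3$, sorting the rows of an $(\eta,A)$-accurate synthetic graph gives a $(3\eta,3A)$-accurate $k$-NN graph. Taking $k=\lfloor n/2\rfloor$, and decreasing $\eta_0$ if necessary, proves the last claim. ∎

### C.11 Proof of Theorem 18

For (a), take $B=\lceil16\ln n/\zeta^2\rceil$. We maintain a set $U$, initially $[n]$, such that every pair not contained in $U$ has been estimated.

While $m=|U|\ge2$, run a session whose groups are the singletons of $U$. Maintain a public symmetric matrix $S$ indexed by $U$, initially zero, and put
$$M=\frac{m\exp S}{\operatorname{tr}\exp S}.$$
Repeatedly update $S\leftarrow S+\frac\zeta4Z$, choosing $Z$ as follows.

1. If some $M_{aa}>2$, take $Z=-\mathbf 1_a\mathbf 1_a^\top$.
2. Otherwise, query $(a,h,\sigma,M_{ah}+2\sigma\zeta)$ for all active $a$, all $h\in U\setminus\{a\}$ and both signs $\sigma$. At the first Yes, take $Z=\sigma(\mathbf 1_a\mathbf 1_h^\top+\mathbf 1_h\mathbf 1_a^\top)$. If there is no Yes, end the session.

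Assume that $K$ is PSD and all tests are correct. Let $K_U$ be the restriction of $K$ to $U$, and define
$$\Phi=\ln\operatorname{tr}\exp S-\langle S,K_U\rangle/m.$$
Initially $\Phi=\ln m$. Also $\Phi\ge0$ always, since $K_U/m$ is PSD with trace one.

As $\|Z\|\le1$, we have $\exp(\frac\zeta4Z)\preceq I+\frac\zeta4Z+\frac{\zeta^2}{16}Z^2$. By Golden–Thompson, an update changes $m\Phi$ by at most
$$\frac\zeta4\langle Z,M-K_U\rangle+\frac{\zeta^2}{16}\langle Z^2,M\rangle.$$
In case 1 this equals $\frac\zeta4\big(1-(1-\frac\zeta4)M_{aa}\big)\le-\zeta^2/4$. In case 2, Lemma 9 gives $\sigma(K_{ah}-M_{ah})\ge\zeta$, and $\langle Z^2,M\rangle\le4$. The change is again at most $-\zeta^2/4$.

There are therefore at most $4m\ln n/\zeta^2$ updates. By Lemma 9 at most $8m\ln n/\zeta^2$ tokens are spent, so at most $m/2$ vertices become inactive.

When the session ends, $|M_{ah}-K_{ah}|\le3\zeta$ for every active $a$ and every $h\in U\setminus\{a\}$. Record these estimates and replace $U$ by its inactive vertices. After at most $\log_2n$ sessions, all pairs are estimated.

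On arbitrary inputs and outcomes, we stop and output $\hat w$ if the bound on updates or on sessions would be exceeded. Lemma 10 then gives privacy, and the running time is polynomial.

Output $\hat w_e$ for long pairs. For short pairs, output $\varphi^{-1}$ of the recorded estimate, or $0$ if that estimate is not positive. By Lemma 7, with high probability every error is at most $\eta w_e+\eta D$, and $\eta D=\tilde O(\rho/(\varepsilon\eta^2))$.

For (b), if $k\le\eta^{-2}$, apply Lemma 11 to singleton groups, which gives $A=\eta D=\tilde O(\rho\sqrt k/(\varepsilon\eta))$. Otherwise, apply (a) with $\eta/3$ and sort each row. ∎
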